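# HOW FAR CAN THE EXTRAPOLATION PARAMETER OF THE SYMMETRIC PRIMAL-DUAL METHOD VARY? AN EXACT SAFEGUARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric primal-dual algorithm (SPDA) of Zhou and Ma converges for a whole interval of extrapolation parameters, which suggests tuning that parameter during the run. However, the metric in which the algorithm contracts depends on the parameter, and arbitrarily small changes can cause divergence. In this work, we determine exactly which safeguards prevent this. For nonincreasing tolerances, the restrictions $|\theta_k-\theta|\le\varepsilon_k$ and $|\theta_{k+1}-\theta_k|\le\eta_k$ guarantee weak convergence in Hilbert spaces if and only if $\sum_k\min\{\varepsilon_k^2,\eta_k\}<\infty$. The same condition characterizes dimension-free stability in Euclidean spaces, and it preserves the ergodic and non-ergodic convergence rates. We also give a problem with four primal variables on which deviations of order $\sqrt{\log k/k}$ produce unbounded iterates.

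**Key words.** Composite optimization, Primal-dual algorithm, Adaptive extrapolation, Parametric resonance.

**MSC codes.** 90C25, 65K10, 47H05

## 1. Introduction.

We study the problem $\min_x f(x)+h(x)+g(Ax)$ through its saddle-point form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y)=f(x)+h(x)+\langle y,Ax\rangle-g^*(y).\tag{1.1}$$

Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $A$ is bounded and linear with adjoint $A^T$, the functions $f,g$ are proper, closed and convex, and $h$ is convex with an $L_h$-Lipschitz gradient.

Extending the method of [11] for $h=0$, Zhou and Ma [14] proposed SPDA. With a variable extrapolation parameter, it reads

$$\begin{cases}\tilde x^{k+1}=\mathrm{Prox}_{\tau f}[x^k-\tau\nabla h(x^k)-\tau A^Ty^k],\\ \bar x^{k+1}=\tilde x^{k+1}+\theta_k(\tilde x^{k+1}-x^k),\\ y^{k+1}=\mathrm{Prox}_{\sigma g^*}[y^k+\sigma A\bar x^{k+1}],\\ x^{k+1}=\bar x^{k+1}-\tau A^T(y^{k+1}-y^k).\end{cases}\tag{1.2}$$

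The choice $\theta_k\equiv0$ is the AFBA method [8]. Zhou and Ma prove convergence in Euclidean spaces for constant $\theta_k\in(-1,1-\tau L_h/2)$ and $\tau\sigma\|A\|^2<1$, and they point to adaptive tuning as a use of this interval.

The number $1+\theta_k$ resembles the relaxation parameter of an averaged iteration, which may move freely in a compact part of its admissible interval [1, Chapter 5]. In (1.2), however, it relaxes only one block of the state, so changing it changes the metric. The standard safeguard for a changing metric is summability of the changes, or of their one-sided parts. It is used for ADMM [6], adaptive PDHG [4], and variable metric methods [2, 10], including recent learned ones [12]. These results give sufficient conditions. This leads to our question: *exactly which safeguards allow $\theta_k$ to be chosen by an arbitrary rule?*

Fix $\tau,\sigma,L_A>0$ and $L_h\ge0$ with $\tau\sigma L_A^2<1$. Fix also a compact interval $\Theta\subset(-1,1-\tau L_h/2)$ and a point $\theta$ in its interior. A problem (1.1) is *admissible* if $\|A\|\le L_A$ and it has a saddle point. Given nonincreasing, nonnegative sequences $\{\varepsilon_k\},\{\eta_k\}$, a schedule is *safeguarded* if

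$$\theta_k\in\Theta,\qquad|\theta_k-\theta|\le\varepsilon_k,\qquad|\theta_{k+1}-\theta_k|\le\eta_k\qquad(k\ge0).\tag{1.3}$$

The schedule may depend on the iterates $u^k=(x^k,y^k)$ in any way.

**THEOREM 1.1.** *The following statements are equivalent.*

*(i) $\sum_k\min\{\varepsilon_k^2,\eta_k\}<\infty$.*

*(ii) For every admissible problem, starting point and safeguarded schedule, $\{u^k\}$ converges weakly to a saddle point.*

*(iii) There is a constant $C$ such that $\sup_k\|u^k-u^*\|\le C\|u^0-u^*\|$ for every finite-dimensional admissible problem, saddle point $u^*$, starting point and safeguarded schedule.*

Thus no fixed neighborhood of $\theta$ is safe. If only increments are restricted, the classical summability requirement is optimal. If only deviations are restricted, the exact condition is $\sum\varepsilon_k^2<\infty$. For example, $\theta_k\in\Theta$ may jump arbitrarily within distance $(k+1)^{-0.51}$ of $\theta$, although its total variation may then be infinite. The critical exponent $1/2$ already appears in a fixed small dimension.

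**THEOREM 1.2.** *There are an admissible problem with $\mathcal X=\mathbb R^4$, $\mathcal Y=\mathbb R^2$ and a unique saddle point, a starting point, and a schedule in $\Theta$ with $|\theta_k-\theta|=O(\sqrt{\log k/k})$, for which $\{u^k\}$ is unbounded.*

The sufficiency proof combines variable metric Fejér monotonicity [2] with the observation of Han and He [5] that proximal iterations tolerate square-summable relative errors. The main work is necessity, for which we know of no earlier result. Its mechanism is classical parametric resonance. The construction also uses convex interpolation (see [13]) and, like Hundal's example [7], an orbit that keeps entering new directions of a Hilbert space.

Section 2 collects auxiliary lemmas. Section 3 proves convergence and rates under (i). Section 4 constructs the divergent examples, and Section 5 concludes.

## 2. Preliminaries.

We write $\|y\|_D^2=\langle y,Dy\rangle$ and $\Delta p_k=p_{k+1}-p_k$. The letters $c,C$ denote positive constants that may change between lines. Put

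$$\mu_k=\frac1{1+\theta_k},\qquad\bar\mu=\frac1{1+\theta},$$

and let $[\mu_-,\mu_+]$ be the image of $\Theta$ under the same map. Section 3 will use only the existence of numbers $\nu_k\in[\mu_-,\mu_+]$ such that

$$J:=\sum_k\big((\mu_k-\nu_k)^2+|\Delta\nu_k|\big)<\infty.\tag{2.1}$$

**LEMMA 2.1.** *Under Theorem 1.1(i), every safeguarded schedule satisfies (2.1), with a bound on $J$ independent of the schedule.*

*Proof.* We may assume $\varepsilon_k\le2$. Put $m_k=\min\{\varepsilon_k^2,\eta_k\}$ and $I_j=\{k:2^{-j}<\varepsilon_k\le2^{1-j}\}$ for $j\ge0$. By monotonicity, $I_j'=\{k\in I_j:\eta_k\le4^{-j}\}$ is an interval of integers. Set $\vartheta_k=\theta_k$ on $\bigcup_jI_j'$ and $\vartheta_k=\theta$ elsewhere.

Outside these intervals, $(\theta_k-\vartheta_k)^2\le4m_k$. If $k,k+1\in I_j'$, then $|\Delta\vartheta_k|\le\eta_k=m_k$. Each endpoint of $I_j'$ contributes at most $2^{1-j}$ to the remaining variation. Hence

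$$\sum_k\big((\theta_k-\vartheta_k)^2+|\Delta\vartheta_k|\big)\le4\sum_km_k+8.$$

Take $\nu_k=1/(1+\vartheta_k)$. ∎

**LEMMA 2.2.** *Assume (2.1). Let vectors $p_k$, numbers $q_k,e_k\ge0$, and $c>0$ satisfy*

$$\mu_k\Delta\|p_k\|^2+\Delta q_k+c\|\Delta p_k\|^2+e_k\le0\qquad(k\ge1).$$

*Then $E_k=\nu_k\|p_k\|^2+q_k$ converges, and for $1\le j\le k$,*

$$E_k+\sum_{i=j}^{k-1}\Big(\frac c2\|\Delta p_i\|^2+e_i\Big)\le\exp(CJ)E_j,$$

*where $C$ depends only on $c$ and $\mu_-$.*

*Proof.* Both $\|p_k\|^2$ and $\|p_{k+1}\|^2$ are at most $E_k/\mu_-$. Young's inequality gives

$$(\nu_k-\mu_k)\Delta\|p_k\|^2\le\frac c2\|\Delta p_k\|^2+\frac{2(\nu_k-\mu_k)^2}{c\mu_-}E_k.$$

Adding this and the term $\Delta\nu_k\|p_{k+1}\|^2$ to the hypothesis, we get

$$E_{k+1}+\frac c2\|\Delta p_k\|^2+e_k\le\big(1+C(\mu_k-\nu_k)^2+C|\Delta\nu_k|\big)E_k.$$

Iterating proves the bound. The positive increments of $E_k$ are then summable, so $E_k$ converges. ∎

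We also need two standard inequalities, which follow from [14, Lemmas 2.3 and 2.4] and Young's inequality:

$$\langle x-x'+r,\nabla h(x)-\nabla h(x')\rangle\ge-\tfrac{L_h}4\|r\|^2,\tag{2.2}$$

$$h(x+r)-h(x')\le\langle\nabla h(x),x+r-x'\rangle+\tfrac{L_h}2\|r\|^2.\tag{2.3}$$

## 3. Global convergence.

In this section the problem is admissible, $\theta_k\in\Theta$, and (2.1) holds. Constants depend only on $\tau,\sigma,L_A,L_h,\Theta$ and a bound on $J$.

### 3.1. A block-relaxation framework.

We use a change of variables known for AFBA [9]. Define

$$w^k=x^k+\tau A^Ty^k,\quad r^k=\tilde x^{k+1}-x^k,\quad s^k=y^k-y^{k-1},\quad D=\tfrac\tau\sigma I-\tau^2AA^T.$$

Note that $D\succeq\frac\tau\sigma(1-\tau\sigma L_A^2)I$.

**LEMMA 3.1.** *The iterates satisfy $\Delta w^k=r^k/\mu_k$ and, for $k\ge1$,*

$$-\tfrac1\tau r^k-\nabla h(x^k)-A^Ty^k\in\partial f(x^k+r^k),\qquad Ax^k-\tfrac1\tau Ds^k\in\partial g^*(y^k).\tag{3.1}$$

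*Proof.* The last line of (1.2) gives $w^{k+1}=\bar x^{k+1}+\tau A^Ty^k=w^k+(1+\theta_k)r^k$. The inclusions are the two proximal optimality conditions, with $\bar x^k=x^k+\tau A^Ts^k$. ∎

### 3.2. Contractive properties.

Let $u^*=(x^*,y^*)$ be a saddle point. Put $w^*=x^*+\tau A^Ty^*$ and $c_0=1-\max\Theta-\tau L_h/2>0$.

**LEMMA 3.2.** *For $k\ge1$,*

$$\mu_k\Delta\|w^k-w^*\|^2+\Delta\|y^{k-1}-y^*\|_D^2+c_0\|r^k\|^2+\|s^k\|_D^2\le0,\tag{3.2}$$

$$\mu_k^{-1}\Delta\|r^k\|^2+\Delta\|s^k\|_D^2+c_0\|\Delta r^k\|^2\le0.\tag{3.3}$$

*Proof.* Take two quadruples $(x,y,r,s)$ satisfying (3.1), and denote their differences by hats. Monotonicity of $\partial f$ and $\partial g^*$, together with (2.2), yields

$$\langle\hat w,\hat r\rangle+\langle\hat y,D\hat s\rangle+\big(1-\tfrac{\tau L_h}4\big)\|\hat r\|^2\le0.$$

First compare step $k$ with $(x^*,y^*,0,0)$. Then (3.2) follows from

$$2\langle\hat w,\hat r\rangle=\mu_k\Delta\|w^k-w^*\|^2-(1+\theta_k)\|r^k\|^2,$$

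$$2\langle\hat y,D\hat s\rangle=\Delta\|y^{k-1}-y^*\|_D^2+\|s^k\|_D^2.$$

Next compare steps $k+1$ and $k$. Now $\hat w=(1+\theta_k)r^k$ and $\hat y=s^{k+1}$, and the same polarization identities give (3.3). ∎

### 3.3. Global convergence.

The saddle points are the zeros of the maximal monotone operator

$$\mathcal T(x,y)=\big(\partial f(x)+\nabla h(x)+A^Ty\big)\times\big(\partial g^*(y)-Ax\big).$$

By (3.1),

$$\mathrm{dist}\big(0,\mathcal T(\tilde x^{k+1},y^k)\big)^2\le C\mathcal E_k,\qquad\mathcal E_k:=\|r^k\|^2+\|s^k\|_D^2.\tag{3.4}$$

**THEOREM 3.3.** *The sequence $\{u^k\}$ converges weakly to a saddle point. For every saddle point $u^*$,*

$$\sup_k\|u^k-u^*\|^2+\sum_{k\ge1}\mathcal E_k\le C\|u^0-u^*\|^2.\tag{3.5}$$

*Proof.* Apply Lemma 2.2 to (3.2) with $p_k=w^k-w^*$, using $\|\Delta w^k\|\le2\|r^k\|$. The first step of (1.2) is Lipschitz and fixes $u^*$, so $E_1\le C\|u^0-u^*\|^2$. This proves (3.5).

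Since $\nu_k$ has a limit $\nu_\infty$, the quantity $\nu_\infty\|w^k-w^*\|^2+\|y^{k-1}-y^*\|_D^2$ converges for every saddle point. We also have $r^k,s^k\to0$. By (3.4) and the weak-strong closedness of the graph of $\mathcal T$, every weak cluster point of $(w^k,y^{k-1})$ corresponds to a saddle point. Opial's lemma [1] completes the proof. ∎

With Lemma 2.1, this shows that (i) implies (ii) and (iii) in Theorem 1.1.

### 3.4. Convergence rate.

The ergodic bound in [14] requires a constant parameter below $1-\tau L_h$. The next bound holds on the whole interval. To obtain it, we absorb a residual term by its summability, as Dai and Yan [3] did for AFBA.

**THEOREM 3.4.** *We have $\mathrm{dist}(0,\mathcal T(\tilde x^{t+1},y^t))\le C\|u^0-u^*\|/\sqrt t$, and this distance is $o(1/\sqrt t)$. Moreover, for $(x_t,y_t)=\frac1t\sum_{k=1}^t(\tilde x^{k+1},y^k)$ and $u=(x,y)\in\mathrm{dom}f\times\mathrm{dom}\,g^*$,*

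$$\Phi(x_t,y)-\Phi(x,y_t)\le\frac{CM^2}t,\qquad M=\|u^0-u^*\|+\|u-u^*\|.$$

*Proof.* The sequences $1/\mu_k$ and $1/\nu_k$ also satisfy (2.1), on the reciprocal interval. Lemma 2.2 applied to (3.3) gives $\mathcal E_t\le C\mathcal E_k$ for $1\le k\le t$. Hence $t\mathcal E_t\le C\sum_{k\ge t/2}\mathcal E_k$, and (3.4)–(3.5) give the first two claims.

Put $d_k=\|w^k-x-\tau A^Ty\|^2$. The subgradient inequalities for (3.1), inequality (2.3), and polarization give

$$2\tau\big(\Phi(\tilde x^{k+1},y)-\Phi(x,y^k)\big)\le-\mu_k\Delta d_k-\Delta\|y^{k-1}-y\|_D^2+C\|r^k\|^2.$$

By (3.5), $d_k\le CM^2$ and $|\Delta d_k|\le CM\|r^k\|$. The partial sums of $(\mu_k-\nu_k)\Delta d_k$ are therefore $O(M^2)$ by the Cauchy–Schwarz inequality. Those of $\nu_k\Delta d_k$ are $O(M^2)$ by summation by parts. Summing over $k$ and using convexity proves the last claim. ∎

## 4. Divergent examples.

Both examples have $h=0$, $g^*=0$, $\mathcal X=\mathcal H\times\mathcal H$, $\mathcal Y=\mathcal H$ and

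$$A(x_0,x_1)=(S/(\tau\sigma))^{1/2}x_1.$$

Here $S$ is self-adjoint and boundedly invertible, with $0\prec S\preceq\tau\sigma L_A^2I$. Put $d=S^{-1}-I$, and write $\tau A^Ty^k=(0,v^k)$ and $\delta^k=v^k-v^{k-1}$.

The dual step is $\delta^{k+1}=S(w_1^{k+1}-v^k)$. If $v^{-1}$ is defined by $x_1^0=d\delta^0$, then (1.2) is equivalent to

$$w_1^k=v^k+d\delta^k,\qquad r^k=\mu_k\Delta w^k,\qquad-(V_0^k,Q_1^k)\in\tau\partial f(Q_0^k,V_1^k),\tag{4.1}$$

where

$$Q_0=w_0+r_0,\qquad V_0=r_0,\qquad Q_1=v+r_1,\qquad V_1=d\delta+r_1.\tag{4.2}$$

### 4.1. Necessity of the safeguard.

As motivation, an oscillation of frequency $\omega$ loses energy at rate about $\omega^2$, while a modulation of $\theta_k$ of size $B\omega$ can supply energy at rate about $B\omega^2$. We prescribe an orbit whose frequency decreases while its energy grows, and then find a convex $f$ that generates it.

Let $\mathcal H=L^2(\mathbb R)$. Let $S$ be multiplication by a 2-periodic function that takes one value on $[-\frac12,\frac12)$ and a different value on $[\frac12,\frac32)$. Put $P=(\bar\mu I+d)^{-1}$. Choose an even $C^\infty$ function $b$ with support $[-\frac12,\frac12]$, with $\|b\|=1$, and with $b'<0$ on $(0,\frac12)$. Define

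$$\gamma(\varphi)=b(\cdot-\varphi),\quad\kappa(\ell)=\langle\gamma(\ell),\gamma(0)\rangle,\quad\kappa_0=\|b'\|^2,\quad p(\varphi)=\langle P\gamma(\varphi),\gamma(\varphi)\rangle.$$

The function $\kappa$ is even, vanishes outside $(-1,1)$, and has $\kappa''(0)=-\kappa_0$. For $0<\ell<1$,

$$\kappa'(\ell)=\int_0^{1/2}b'(z)\,[b(z-\ell)-b(z+\ell)]\,dz<0.$$

For $\varphi\in[n,n+1]$ put $\beta(\varphi)=b(\varphi-n-\frac12)^2$. On each such interval, $p'=\pm c_1\beta$ with a fixed $c_1>0$. In particular, $p'$ and $\beta$ vanish to infinite order at the integers.

Take switches $\chi_n\in\{0,1\}$, and set $\chi=\chi_n$ on $[n,n+1)$. For positive constants $G,B,\Lambda$, define smooth functions of $\varphi\ge0$ by

$$\begin{aligned}&\omega'=-\omega\big(\Lambda\omega+(1-\chi)\beta\big),\quad\omega(0)=1/\Lambda,\\&\xi=-B\chi p',\qquad\mu=\bar\mu+\omega\xi,\\&\rho'=-\rho\omega(\xi p'/4+G),\quad\rho(0)=1,\\&\psi'=1+\omega\zeta,\quad\psi(0)=0,\\&2\kappa_0\zeta=\xi\Big(\langle P\gamma',\gamma'\rangle-\frac{\kappa_0}{\bar\mu}\Big)-\frac{(\omega^2\xi p')'}{4\omega^2}.\end{aligned}\tag{4.3}$$

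Introduce the time $t=-1+\int_0^\varphi\omega^{-1}$. Dots denote derivatives in $t$, so $\dot\varphi=\omega$. The prescribed orbit is

$$w_0=z_0:=\bar\mu^{-1/2}\rho\,\gamma(\psi),\qquad v=z_1:=\rho P^{1/2}\gamma(\varphi).$$

For real $t\ge0$, set $\delta(t)=v(t)-v(t-1)$, $w_1=v+d\delta$ and $r(t)=\mu(t)(w(t+1)-w(t))$. Define $Q_i,V_i$ by (4.2).

**LEMMA 4.1.** *There is $G>0$ with the following property. For every $B>0$, all sufficiently large $\Lambda$, and every choice of switches, some proper closed convex $f\ge0$ with $f(0)=0$ satisfies (4.1) at all integer times $t=k\ge0$.*

*Proof.* Constants in $O_B(\cdot)$, and constants $C_B$, may depend on $G,B$ but not on $\Lambda,\chi$. Constants in $O(\cdot)$ depend on none of these, once $\Lambda$ is large in terms of $G,B$. Recall that $\omega\le1/\Lambda$, and put $W=\rho^2\omega^2$.

*Step 1: expansions.* The functions $\omega'/\omega$, $\rho'/\rho$, $\xi$, $\zeta$, and each of their derivatives, are $O_B(1)$. Also, $\rho$ and $\omega$ change by bounded factors on $\varphi$-intervals of length 2.

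Write $\mathcal R_j$ for a smooth function whose $n$th time derivative is $O_B(\rho\omega^{j+n})$ for each $n\ge0$. Equivalently, each of its $\varphi$-derivatives is $O_B(\rho\omega^j)$. This class is preserved by time shifts of size at most 1, and $z_i=\mathcal R_0$. Taylor's formula with integral remainder gives

$$V_i=(\mu+d_i)\dot z_i+U_i\ddot z_i+\mathcal R_3,\qquad Q_i=z_i+\bar\mu\dot z_i+\mathcal R_2,\tag{4.4}$$

where $d_0=0$, $d_1=d$ and $U_i=\bar\mu(d_i+\frac12)-\frac12d_i$. Moreover, $\|\dot z_i\|=O(\rho\omega)$ and $\|\ddot z_i\|=O(\rho\omega^2)$.

*Step 2: function values.* Put $K_0=W\xi p'/4$. We use $P^{1/2}(\mu+d)P^{1/2}=I+\omega\xi P$ and $\langle\gamma,\gamma'\rangle=0$. Then (4.3) and (4.4) give

$$\langle V_0,Q_0\rangle=-K_0-GW+O(W),\qquad\langle V_1,Q_1\rangle=K_0-GW+O(W).\tag{4.5}$$

They also give

$$\langle V_i,\dot Q_i\rangle=\langle(\mu+d_i)\dot z_i,\dot z_i\rangle+\frac12\frac{\mathrm d}{\mathrm dt}\big\langle(U_i+\bar\mu(\bar\mu+d_i))\dot z_i,\dot z_i\big\rangle+O_B(\omega^2W),$$

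where the differentiated quantity is $O(W)$. By the choice of $\zeta$,

$$\begin{aligned}\langle(\mu+d)\dot z_1,\dot z_1\rangle-\mu\|\dot z_0\|^2&=\omega W\Big(\xi\langle P\gamma',\gamma'\rangle-\frac{\kappa_0\xi}{\bar\mu}-2\kappa_0\zeta\Big)+O_B(\omega^2W)\\&=\dot K_0+O_B(\omega^2W).\end{aligned}$$

For large $\Lambda$, (4.3) implies $-\dot W\ge\Lambda\omega^2W$. Thus $\int_t^\infty\omega^2W\le W(t)/\Lambda$. Integrating the remainders from infinity, we obtain a function $K$ with

$$\dot K=\langle V_1,\dot Q_1\rangle-\langle V_0,\dot Q_0\rangle,\qquad K=K_0+O(W).$$

Set

$$X=(Q_0,V_1),\quad Z=-(V_0,Q_1),\quad F=K-\langle V_1,Q_1\rangle,\quad F^\sharp=\langle Z,X\rangle-F.$$

Then $\dot F=\langle Z,\dot X\rangle$. By (4.5), both $F$ and $F^\sharp$ equal $GW+O(W)$. We can therefore fix $G$, independently of $B$, so that

$$F\ge W,\qquad F^\sharp\ge W.\tag{4.6}$$

*Step 3: the subgradient inequalities.* A tilde denotes evaluation at a second phase $\tilde\varphi$. We claim that

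$$\mathcal D(\varphi,\tilde\varphi):=\tilde F-F-\langle Z,\tilde X-X\rangle\ge0.\tag{4.7}$$

Write $\mathcal D=\tilde F+F^\sharp+\Psi+E$, where

$$\Psi=\rho\tilde\rho(\omega-\tilde\omega)\kappa'(\varphi-\tilde\varphi),\qquad E=\langle V_0,\tilde Q_0\rangle+\langle Q_1,\tilde V_1\rangle-\Psi.$$

Since $\omega$ decreases, $\Psi\ge0$. By (4.4), the leading terms of the two inner products are $\rho\tilde\rho\omega\kappa'(\psi-\tilde\psi)$ and $-\rho\tilde\rho\tilde\omega\kappa'(\varphi-\tilde\varphi)$. As $\psi'=1+\omega\zeta$, the function $E$ and its first and second partial derivatives are $O_B(W)$ on $|\varphi-\tilde\varphi|\le2$.

The vectors $Q_i,V_i$ are built from translates of $b$ at times within 1 of $t$, using only multiplication operators. Their supports show that $E=0$ when $|\varphi-\tilde\varphi|\ge1+C_B/\Lambda$. Hence, for $|\varphi-\tilde\varphi|\ge1-\alpha$, the derivative bound gives

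$$|E|\le C_B(\alpha+C_B/\Lambda)W.$$

Fix $\alpha>0$ small in terms of $G,B$, and take $\Lambda$ large. Then $|E|\le W$, and (4.6) proves (4.7) for these pairs.

Now let $|\varphi-\tilde\varphi|\le1-\alpha$. Both $\mathcal D$ and $\Psi$ vanish on the diagonal, together with their first $\tilde\varphi$-derivatives. In particular $F'(\varphi)=-\partial_2E(\varphi,\varphi)$, so $F''=O_B(W)$. Taylor's formula yields

$$|\mathcal D-\Psi|\le C_BW|\varphi-\tilde\varphi|^2.$$

On the other hand, $-\omega'\ge\Lambda\omega^2$, and $|\kappa'(\ell)|\ge c_\alpha|\ell|$ for $|\ell|\le1-\alpha$. Therefore

$$\Psi\ge c\,c_\alpha\Lambda W|\varphi-\tilde\varphi|^2.$$

Taking $\Lambda$ large proves (4.7).

*Step 4: interpolation.* Evaluating at integer times, define

$$\tau f(x)=\max\Big\{0,\ \sup_{k\ge0}\big[F(k)+\langle Z(k),x-X(k)\rangle\big]\Big\}.$$

By (4.6) and (4.7), $f(0)=0$ and $\tau f(X(k))=F(k)$. Thus $Z(k)\in\tau\partial f(X(k))$, which is the inclusion in (4.1). ∎

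It remains to choose the switches so that the schedule is safeguarded and the orbit still grows.

**THEOREM 4.2.** *If $\sum_k\min\{\varepsilon_k^2,\eta_k\}=\infty$, then some admissible problem, starting point and safeguarded schedule give $\|y^k\|\to\infty$. Statement (iii) of Theorem 1.1 also fails.*

*Proof.* Take $G$ from Lemma 4.1 and $B=8(G+1)/\int_0^1(p')^2$. Take $\Lambda$ large enough for that lemma and for $\vartheta(t):=1/\mu(t)-1$ to stay in $\Theta$. There is a constant $M$, independent of the switches, such that

$$|\vartheta-\theta|^2\le M\chi\omega^2,\qquad|\dot\vartheta|\le M\chi\omega^2.$$

Let $m(t)=\min\{\varepsilon_k^2,\eta_k\}$ with $k=\max\{0,\lceil t\rceil\}$. This function is positive and nonincreasing. Let $t_n,\omega_n$ be the values of $t,\omega$ at $\varphi=n$. Choose the switches recursively by

$$\chi_n=1\iff M\omega_n^2\le m(t_n+2/\omega_n).$$

If $\chi_n=1$, then $1/\omega\le1/\omega_n+\Lambda\le2/\omega_n$ on $[n,n+1]$, so $t_{n+1}\le t_n+2/\omega_n$. Consequently $M\chi\omega^2\le m(t)$ everywhere, and $\theta_k=\vartheta(k)$ satisfies (1.3).

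We next show that $\sum\omega_n=\infty$. If $\chi_n=0$, then $\omega_n^{-2}\le M/m(t)$ for all $t\ge t_{n+2}$, because $t_{n+2}\ge t_n+2/\omega_n$. Let $t\in[t_N,t_{N+1}]$ with $N\ge2$. Take the last $n\le N-2$ with $\chi_n=0$, or $n=0$ if there is none. At most three of $\chi_n,\dots,\chi_N$ vanish, and

$$\frac{\mathrm d}{\mathrm dt}\omega^{-2}=2\Lambda+2(1-\chi)\beta\dot\varphi\,\omega^{-2}.$$

Since $\beta$ has integral 1 over each period, Gronwall's inequality gives

$$\omega(t)^{-2}\le\exp(6)\big(M/m(t)+\Lambda^2+2\Lambda(t+1)\big).$$

Thus $\omega(t)^2\ge c\min\{m(t),1/t\}$ for large $t$. Cauchy condensation gives $\sum_j2^jm(2^j)=\infty$, and hence $\sum_j\min\{2^jm(2^j),1\}=\infty$. It follows that

$$\sum_n\omega_n\ge\int\omega\,\mathrm d\varphi=\int\omega^2\,\mathrm dt=\infty.$$

An interval with $\chi_n=0$ reduces $\omega$ by at least the factor $\exp(1)$, so $\sum_{\chi_n=0}\omega_n<\infty$. On such an interval, $\log\rho$ decreases by at most $G\omega_n$. On an interval with $\chi_n=1$, it increases by at least

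$$\omega_n\Big(\frac B8\int_0^1(p')^2-G\Big)=\omega_n.$$

Hence $\rho\to\infty$ and $\|y^k\|\to\infty$. The problem is admissible, because the origin is a saddle point.

Finally, $S$ has only two spectral values. The components of any finite initial part of the orbit therefore lie in a finite-dimensional $S$-invariant subspace $\mathcal H'$. Restricting $f$ to $\mathcal H'\times\mathcal H'$ preserves (4.1) along that part and keeps the origin a saddle point. These restrictions violate (iii) for every $C$. ∎

This completes the proof of Theorem 1.1.

### 4.2. An example with four primal variables.

Take $\mathcal H=\mathbb R^2$ and $S=sI$ with $s=\tau\sigma L_A^2$, so that $d$ is a positive scalar. For a finite convex-concave function $\mathcal K$ on $\mathbb R^2\times\mathbb R^2$, put

$$\tau f(x_0,x_1)=\sup_q\{\mathcal K(x_0,q)-\langle x_1,q\rangle\}.$$

By biconjugation, $\mathcal K(p,q)=\inf_{x_1}\{\tau f(p,x_1)+\langle x_1,q\rangle\}$. The inclusion in (4.1) therefore implies

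$$-V_0\in\partial_p\mathcal K(Q_0,Q_1),\qquad V_1\in\partial_q\mathcal K(Q_0,Q_1),\tag{4.8}$$

where $\partial_q$ is the superdifferential. The two coordinates of $\mathcal H$ will act as oscillators that are amplified in turn.

First consider a single coordinate, so that $w,r,Q,V\in\mathbb R^2$. Define its *amplitude* $a_k$ by

$$a_k^2=\bar\mu|w^k|^2+d(v^{k-1})^2.$$

The amplitude is a norm of $(w_0^k,v^k,\delta^k)$. From (4.1)–(4.2),

$$\Delta w_0^k=V_0^k/\mu_k,\qquad\delta^{k+1}=-\theta_k(1-s)\delta^k+sV_1^k/\mu_k.\tag{4.9}$$

Since $|\theta_k|(1-s)\le1-s<1$, we have

$$a_k\le C\Big(a_0+\sum_{i<k}|V^i|\Big),\qquad|Q^k-V^k|\le Ca_k.\tag{4.10}$$

Given $\Omega>0$, write $V^k=\Omega(-Q_1^k,Q_0^k)+e^k$. Expanding $\langle V,Q\rangle=\langle r,w\rangle+|r|^2+dv\delta$ gives

$$\Delta a_k^2=(\bar\mu-\mu_k)\Delta|w^k|^2+2\langle e^k,Q^k\rangle-(1-\theta_k)|r^k|^2-d(\delta^k)^2.\tag{4.11}$$

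**LEMMA 4.3.** *There is $B>0$ such that the following hold for all sufficiently small $\Omega$.*

*(a) Suppose that $|\delta^0|\le\Omega^{1/2}a_0$, $|e^k|\le\Omega^2a_k$ and $\mu_k=\bar\mu-B\Omega\,\mathrm{sign}\langle w^k,r^k\rangle$. Let $T=\lceil2\pi\sqrt{\bar\mu(\bar\mu+d)}/\Omega\rceil$. Then $a_k=(1+o(1))a_0$ as $\Omega\to0$, uniformly for $k\le T$, and*

$$\max_{k<T}Q_0^k\ge ca_0,\qquad a_T\ge(1+\Omega)a_0,\qquad|\delta^T|\le\Omega^{1/2}a_T.$$

*The estimate for $a_k$ uses the hypotheses only before step $k$.*

*(b) If $|\mu_k-\bar\mu|\le\Omega^2$ and $|e^k|\le\bar e$, then $a_k\le\exp(-c\Omega^2k)a_0+C\bar e/\Omega^2$.*

*Proof.* (a) By (4.10), $|V^k|\le C\Omega a_k$, and Gronwall's inequality gives $a_k\le Ca_0$ for $k\le T$. Then (4.9) gives $|\delta^k|\le(1-s)^k|\delta^0|+C\Omega a_0$. Consequently

$$\sum_{k<T}\big(|r^k|^2+(\delta^k)^2\big)\le C\Omega a_0^2,$$

with $C$ independent of $B$.

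Sum the relations $\mu_k\Delta w_0^k=V_0^k$ and $d\delta^k+\mu_k\Delta w_1^k=V_1^k$. This gives

$$\bar\mu(w_0^k-w_0^0)=-\Omega\sum_{i<k}v^i+o(a_0),\qquad(\bar\mu+d)(v^k-v^0)=\Omega\sum_{i<k}w_0^i+o(a_0).$$

By Gronwall's inequality, $(w_0^k,v^k)$ is within $o(a_0)$ of the solution of $\bar\mu\dot w_0=-v$, $(\bar\mu+d)\dot v=w_0$ at time $\Omega k$. This solution travels once around the ellipse $\bar\mu w_0^2+(\bar\mu+d)v^2=(1+o(1))a_0^2$. The claims on $a_k$ and $Q_0^k$ follow.

Since $d>0$, the ellipse is not a circle, so $\sum_{k<T}\big|\Delta|w^k|^2\big|\ge ca_0^2$. By the sign rule, the first term on the right of (4.11) is at least $B\Omega\big(\big|\Delta|w^k|^2\big|-8|r^k|^2\big)$. Hence

$$a_T^2-a_0^2\ge(cB-C-o(1))\Omega a_0^2.$$

Choosing $B$ large finishes (a).

(b) Put $\Gamma=|r^k|^2+(\delta^k)^2\ge c|V^k|^2$. Since $\Omega|Q^k|\le|V^k|+\bar e$, we have $\Omega^2a_k^2\le C(\Gamma+\bar e^2)$. The first term on the right of (4.11) is thus at most $C\Omega(\Gamma+\bar e^2)$. The second is at most $2\bar e(|V^k|+\bar e)/\Omega$. Young's inequality now gives

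$$a_{k+1}^2\le(1-c\Omega^2)a_k^2+C\bar e^2/\Omega^2.$$

Iterating proves (b). ∎

The rule in (a) is well defined, because $r^k$ is computed before $\theta_k$ is used.

*Proof of Theorem 1.2.* Choose $\omega_1>0$ sufficiently small, and put

$$\omega_{j+1}=\omega_j^3,\qquad R_j=\omega_j^{-30},\qquad\Omega_j=\omega_j+\omega_{j+2}+\omega_{j+4}+\cdots.$$

For scalars $p,q$, define

$$\mathcal K_j(p,q)=\omega_j\min_{|\alpha|\le R_j/\omega_j}\ \max_{|\beta|\le R_j/\omega_j}(\beta p+\alpha q-\alpha\beta).$$

This function is convex-concave and $R_j$-Lipschitz in each variable. It equals $\omega_jpq$ when $|p|,|q|\le R_j/\omega_j$. With coordinate indices taken modulo 2, set

$$\mathcal K(p,q)=\sum_{j\ge1}\Big(\mathcal K_j(p_j,q_j)+\omega_j^{-20}\max\{0,p_j-p_{j+1}-R_j\}\Big).$$

We call the second summand *hinge $j$*. The series converges everywhere. Near the origin it equals $\Omega_1p_1q_1+\Omega_2p_2q_2$. Thus $f\ge0=f(0)$, and by (4.8) the origin is an isolated saddle point of (1.1). It is unique, since the set of saddle points is convex.

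We define the schedule in stages $j=2,3,\dots$. In stage $j$, let $N=1/\omega_{j-1}$, let $a$ be the amplitude of coordinate $j$, and let $b$ be that of the other coordinate. We prove inductively that each stage starts with

$$N^{19}\le a\le N^{23},\qquad b\le N^{23},\qquad|\delta|\le\Omega_j^{1/2}a\ \text{ in coordinate }j.\tag{4.12}$$

For $j=2$, take $w_0=N^{20}$ in coordinate 2 and all other data zero.

*Bounds during a stage.* We will check step by step that the stage has at most $N^7$ steps and that $a,b=O(N^{90})$. Nonexpansiveness of $\mathrm{Prox}_{\tau f}$ gives $|Q|=O(a+b)$. While these bounds hold, every $\mathcal K_i$ with $i\ge j$ is bilinear near $Q$, and every hinge with $i>j$ vanishes there. The contributions of the other terms to (4.8) are bounded as follows.

| Term | Size of its contribution |
|---|---|
| All terms with index at most $j-2$ | $O(N^{10})$ |
| Hinge $j-1$ | $O(N^{20})$ |
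| $\mathcal K_{j-1}$, which acts only on the other coordinate | $O(N^{30})$ |
| Hinge $j$ | $O(N^{60})$ |

In particular, the other coordinate satisfies

$$V^k=\Omega_{j+1}(-Q_1^k,Q_0^k)+(\pi_k,0)+O(N^{30}),$$

where $\pi_k\in[0,N^{60}]$ comes from hinge $j$ and $\Omega_{j+1}=O(N^{-9})$. Let $\Pi=\sum\pi_k/\mu_k$, summed over the steps taken so far in this stage. By (4.9)–(4.10), that coordinate obeys

$$\max b=O(\Pi+N^{37})=O(N^{67}),\quad w_0=\Pi+O(N^{37}+N^{-2}\Pi),\quad\delta=O(N^{30}+N^{-9}\Pi).\tag{4.13}$$

*Growth.* Apply the rule of Lemma 4.3(a) to coordinate $j$, with $\Omega=\Omega_j\asymp N^{-3}$. We verify its hypothesis $|e|\le\Omega_j^2a$.

Until $a$ exceeds $2N^{27}$, we have $b\le2N^{23}$ by induction on the step. Indeed, these bounds give $|Q|=O(N^{27})$, so $\mathcal K_{j-1}$ is bilinear and hinges $j-1$ and $j$ vanish near $Q$. Lemma 4.3(b), with frequency $\Omega_{j-1}\asymp N^{-1}$ and $\bar e=O(N^{10})$, then preserves the bound on $b$. During this period, coordinate $j$ has $a\ge N^{19}/2$ and $|e|=O(N^{10})$, so the hypothesis holds.

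Afterwards $a\ge N^{27}$, and the contribution $O(N^{20})$ is also small compared with $\Omega_j^2a$. By (4.13), hinge $j$ can contribute only when $a\ge cN^{90}$, and then its contribution is small compared with $\Omega_j^2a$ as well.

Thus Lemma 4.3(a) applies repeatedly. Stop after the first step at which the argument of hinge $j$ is positive. By that lemma and (4.13), this happens within $O(N^6\log N)$ steps, with $a=O(N^{90})$ throughout. At that step $\pi_k=N^{60}$, so $\Pi\ge cN^{60}$.

*Decay.* Next use $\theta_k=\theta$ for $\lceil CN^6\log N\rceil$ steps, with $C$ large. Lemma 4.3(b), with $\bar e=O(N^{60})$, keeps $a=O(N^{90})$ and gives $a=O(N^{66})$ at the end. This confirms the assumed bounds on the length of the stage and on $a,b$.

By (4.13), the other coordinate ends with $b\asymp\Pi$, with $cN^{60}\le b\le CN^{67}$, and with $|\delta|=O(N^{-9}b)$. After exchanging the coordinates, these estimates give (4.12) with $N^3$ in place of $N$. The induction is complete, and the iterates are unbounded.

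Finally, stage $j$ ends by iteration $O(N^6\log N)$, and $|\theta_k-\theta|=O(N^{-3})$ throughout it. Hence $\theta_k\in\Theta$ when $\omega_1$ is small, and $|\theta_k-\theta|=O(\sqrt{\log k/k})$. ∎

## 5. Conclusion.

Among the monotone safeguards (1.3), the condition $\sum_k\min\{\varepsilon_k^2,\eta_k\}<\infty$ is necessary and sufficient for convergence of SPDA in Hilbert spaces and for dimension-free stability in Euclidean spaces. It admits schedules of infinite variation and retains both convergence rates. For convergence on each individual Euclidean problem, deviations $O(k^{-\alpha})$ are safe when $\alpha>1/2$ and unsafe when $\alpha<1/2$. We have not settled the logarithmic window at $\alpha=1/2$ when the dimension is fixed.
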